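# Beating the Tiling Bounds for Approximate Attention at Every Cache Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the I/O complexity of approximate attention on $n$ tokens of dimension $d$, with a fast memory of size $M$. The degree-$g$ method of Alman and Song summarizes the keys and values in a matrix with $r=\binom{d+g}{g}$ rows. Papp, Sobczyk and Zouzias showed that when this matrix does not fit in fast memory, the best schedule of that algorithm spends about $r/M$ I/Os per token. We show that this rate is not inherent in the problem. On long sequences, the same output can be computed in the same pebbling model with $(r/M)^{1-c}$ I/Os per token at every cache size, for an absolute constant $c>0$. For every $\eta>0$, the cost drops to $(r/M)^{1/2+\eta}$ once $M\ge r^{1-\delta(\eta)}$. These bounds omit factors $2^{O(g)}d^{O(1)}$, which are $r^{o(1)}$ in the Alman–Song regime. The main tool is a tensor identity that mixes different tokens while keeping their features in product form.

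## 1 Introduction

Attention maps matrices $\mathbf Q,\mathbf K,\mathbf V\in\mathbb R^{n\times d}$ to $\mathrm{softmax}(\mathbf Q\mathbf K^\top/\sqrt d)\mathbf V$. On long sequences, much of its cost comes from moving data between a slow memory and a fast memory of size $M$. FlashAttention [1] uses $O(n^2d^2/M)$ transfers for $d^2\le M\le nd$, which is optimal among algorithms based on standard matrix multiplication [2].

Alman and Song [3] replace the exponential by a polynomial of degree $g$. The keys and values are then summarized in a matrix $\mathbf H$ with $r=\binom{d+g}{g}$ rows, and each query is evaluated against $\mathbf H$. Papp, Sobczyk and Zouzias [4] analyzed the I/O cost of this algorithm. It is $\Theta(nd)$ when $\mathbf H$ fits in fast memory. In their central case, $M=o(dr)$ and $g=o(\log M)$, they prove

$$\Omega\!\left(\frac{nrdg}{M^{g/(g+1)}}\right)\ \le\ \text{I/O cost}\ \le\ O\!\left(\frac{nrd\,(4e^2)^g}{M^{g/(g+1)}}\right).\tag{1}$$

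Their lower bounds concern one computational graph. This leaves open whether approximate attention itself needs that much data movement.

There is a natural reason to expect so. The summary consists of at least $r/M$ cache-sized pieces, every output row depends on every piece, and so each token seemingly has to be loaded $r/M$ times. We show that polynomially fewer loads suffice.

### 1.1 Contributions

Our algorithms return exactly the Alman–Song approximation, so they inherit its error guarantee. They are fixed algebraic computations, scheduled in the red-blue pebble game.

**Theorem 1.1 (Square-root law).** *For every $\eta>0$ there are $\delta,C>0$ such that the following holds for all $d,g\ge1$. If $10\le M\le r$ and $n\ge M^2$, then Approximate Attention can be computed with I/O cost at most*

$$n\cdot C^g d^{C}\left[\left(\frac rM\right)^{1/2+\eta}+\frac{r}{M^{1+\delta}}\right].$$

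*The first term in the bracket dominates when $M\ge r^{1-\delta}$.*

**Theorem 1.2 (Every cache size).** *There are absolute constants $c,C>0$ such that the following holds for all $d,g\ge1$. If $10\le M\le r$ and $n\ge r^C$, then Approximate Attention can be computed with I/O cost at most*

$$n\cdot C^g d^{C}\,(r/M)^{1-c}.$$

**Table 1.** I/O cost per token, up to factors $r^{o(1)}$, in the Alman–Song regime.

| Method | Cache size | Cost per token |
|---|---|---|
| Standard graph, upper and lower bound [4] | $M\le r$ | $r/M$ |
| Rectangular matrix multiplication | $M\le r$ | $r^{1/2+\eta}$ |
| Theorem 1.2 | $M\le r$ | $(r/M)^{1-c}$ |
| Theorem 1.1 | $r^{1-\delta}\le M\le r$ | $(r/M)^{1/2+\eta}$ |

### 1.2 Parameters and discussion

Since $r\ge(d/g)^g$, the factor $C^gd^C$ is $r^{o(1)}$ whenever $g\to\infty$ and $g=o(d)$. This covers the Alman–Song regime, by which we mean $d=\Theta(\log n)$ and $\omega(1)\le g\le o(\log n)$. There $r=n^{o(1)}$, so our assumptions on $n$ hold automatically.

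For $M=r^\mu$ with fixed $0<\mu<1$, both sides of (1) then equal $n\,r^{1-\mu+o(1)}$. Theorem 1.2 lowers this exponent for every $\mu$. Theorem 1.1 nearly halves it as $\mu$ approaches $1$.

For constant $g$, the bounds (1) match up to a constant factor. Theorem 1.2 is polynomially smaller as soon as $r/M\ge d^{2C/c}$. This range is nonempty for every sufficiently large $g$.

**Earlier work.** The known algebraic route below $r/M$ splits each monomial into two halves and applies rectangular matrix multiplication, as in Nüsken and Ziegler [5]. We use it for small caches. It writes a vector of length about $\sqrt r$ for each token, so it gives nothing for $M\ge\sqrt r$, even if the matrix multiplication exponent is $2$. To our knowledge, no algebraic algorithm was known to beat $r/M$ in that range.

Non-algebraic multipoint evaluation [6, 7] uses the bits of the input and tables of size exponential in $d$, and lies outside our model. Coreset methods such as [8] change the summary, whereas we reduce the cost of using a given one.

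Several of our ingredients are borrowed.

- Additive shares of a unit vector, and their tensor products, come from private information retrieval [9]. Our exponent $1/2$ comes from a majority argument, as in two-server schemes with short queries [10].
- Lemma B.2 is a version of the interpolation argument of Alman and Williams [11]. Related sparse-plus-low-rank decompositions of Kronecker products appear in [12] and [13, Lemma 3.1].
- Grouping the modes of a tensor differently in different summands also underlies the recent hyperclique algorithms [14].
- Saving work across many inputs to one function goes back to Uhlig [15].

The new ingredient is Key Lemma 3.1. It reduces the traffic of all modes of a tensor at once, with exponents that do not depend on the number of modes.

## 2 Preliminaries

### 2.1 The algorithm of Alman and Song

Let $P$ be a polynomial of degree $g$ that approximates the scaled exponential. Append a coordinate $1$ to each query and key. Let $\mathbf U_1,\mathbf U_2\in\mathbb R^{n\times r}$ list the degree-$g$ monomials of the extended queries and keys. Then

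$$P(\mathbf Q\mathbf K^\top)=\mathbf U_1\mathbf C\mathbf U_2^\top$$

for a fixed diagonal matrix $\mathbf C$, with $P$ applied entrywise.

*Approximate Attention* is the task of computing $\mathbf U_1\mathbf C\mathbf H$, where $\mathbf H=\mathbf U_2^\top[\mathbf V\mid\mathbf 1]$, and dividing each row by its last entry. The divisions cost $O(nd)$ I/Os. We use no property of $P$ other than its degree.

### 2.2 Model of computation

We use the red-blue pebble game [16]. At most $M$ values are in fast memory at a time, each load or save costs one, and computation is free. Our graphs have in-degree at most two. Their nodes are arithmetic operations, possibly with fixed constants.

It is convenient to describe algorithms as *block programs*. A block reads some stored values and writes new values, each a polynomial in those it read. The *width* of a program is the largest number of values that one block reads or writes. Its *cost* is the total number of reads and writes.

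**Lemma 2.1.** *Consider a block program of width $M$ and cost $t$.*

1. *It yields a computational graph that can be pebbled with $M+4$ red pebbles and $t$ I/Os.*
2. *If it computes a polynomial $\Phi$, then some block program of width $3M$ and cost at most $4t$ computes all partial derivatives of $\Phi$.*

*Proof.* For the first claim, load the inputs of a block and evaluate each output one monomial at a time. Four extra pebbles suffice for the running product and the running sum.

The second claim is reverse-mode differentiation [17]. Run the program, then visit its blocks in reverse order. For each block, read its inputs, the adjoints of its outputs and the current adjoints of its inputs. Write the updated adjoints of its inputs, which are polynomials in these values. This costs at most three times as much as the original block. ∎

## 3 The I/O Cost of Approximate Attention

Both matrix products in Approximate Attention reduce to derivatives of one form. Let $T$ be a tensor with $s$ modes of dimension $D$, and let token $i$ consist of vectors $x_i^1,\dots,x_i^s\in\mathbb R^D$. Define

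$$\Phi=\sum_{i=1}^n T(x_i^1,\dots,x_i^s).\tag{2}$$

The entries of $T$ and of the tokens are all inputs. This section derives the theorems from Key Lemma 3.1, which is proved in Appendix A.

### 3.1 Intuition: mixing tokens one mode at a time

Cut $T$ into $k$ slices $T_z$ that each fit in fast memory. Tiling brings every token to all $k$ slices. We instead precompute many *tables* $T_\lambda=\sum_z\lambda_zT_z$, each as large as one slice. On a long sequence the cost of loading tables is amortized, so only the token data sent to each table matters.

Label a token by a vector $\sigma$, and write $T_z=T_\sigma+T_{e_z-\sigma}$. The first table is the same for all $z$. The second is determined by the label $\sigma-e_z$ of a neighboring token. If we could use that neighbor's data at the second table, each token would visit only two tables.

Linear combinations over a large batch allow such a substitution in a limited form. We apply it to each mode separately, so that the features can still be generated in fast memory from short vectors.

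Some modes remain expensive, but we can keep their number constant. These modes can either be sent as they are, or be multiplied out and summed over $z$ in advance. The two options cost about $k^\nu$ and $k^{1-\nu}$ per token, where $\nu$ depends on the term. The cheaper one costs at most about $\sqrt k$.

### 3.2 Splittings

Let $\Delta_N=\sum_{i\in[N]}e_i^{\otimes s}$. A *branch* assigns to each pair $(i,z)\in[N]\times[k]$ a vector $\lambda(i,z)\in\mathbb Q^k$ and vectors $y^1(i,z),\dots,y^s(i,z)\in\mathbb Q^N$.

A *$k$-splitting with batch size $N$* is a finite family of branches such that, for every $z\in[k]$,

$$e_z\otimes\Delta_N=\sum_{\text{branches}}\ \sum_{i\in[N]}\lambda(i,z)\otimes y^1(i,z)\otimes\dots\otimes y^s(i,z).\tag{3}$$

Here $\lambda$ names a table, and $y^j$ specifies a combination of tokens in mode $j$.

Fix a branch, and let $W^j_\lambda=\mathrm{span}\{y^j(i,z):\lambda(i,z)=\lambda\}$. For a mode $j$ and a set of modes $J$, define

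$$\mathrm{load}(j)=\frac1N\sum_\lambda\dim W^j_\lambda,$$

$$\mathrm{count}(J)=\frac1N\left|\left\{\big(\lambda(i,z),(y^j(i,z))_{j\notin J}\big):i\in[N],\ z\in[k]\right\}\right|.$$

**Key Lemma 3.1.** *For every $\eta>0$ there are integers $A\ge2$ and $b\ge1$ with the following property. If $s>b$ and $k\ge A^s$, there is a $k$-splitting with $N\le k^A$ and at most $k^\eta$ branches, each of which is of one of two kinds:*

- ***light:*** *$\mathrm{load}(j)\le k^{1/2+\eta}$ for every mode $j$;*
- ***foldable:*** *$\mathrm{count}(J)\le k^{1/2+\eta}$ for some set $J$ of at most $b$ modes.*

### 3.3 From splittings to I/O strategies

**Lemma 3.2.** *For every $\eta>0$ there are $\delta\in(0,1/2]$ and $C$ such that the following holds. Let $s,D\ge2$, $R=D^s$, $2\le M\le R$ and $n\ge M^2$. Then $\Phi$ has a block program of width at most $M$ and cost at most*

$$n\cdot C^sD^C\left[(R/M)^{1/2+\eta}+R/M^{1+\delta}\right].$$

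*Proof.* Assume $\eta\le1/4$. Take $A,b$ from Key Lemma 3.1 for $\eta/2$, and set $\theta=1/(A+3)$ and $\delta=\theta/4$. If $M<2sD$, term-by-term evaluation costs $O(nsR)$, which is within the bound. So let $M\ge2sD$.

*Subproblems.* Let $h_*$ be the least integer with $D^{s-h_*}\le M/2$. Then $1\le h_*<s$ and $D^{h_*}\le2DR/M$. Let $h\le h_*$ be the largest integer with $D^h\le M^\theta$, and put $k=D^h$.

Enumerate the indices of $h_*-h$ modes. For each choice, multiply the selected coordinates of each token into its last vector, at cost $O(nsD)$. This gives $D^{h_*}/k$ forms of type (2), each with $s'=s-h_*+h$ modes. We show that each of them costs at most

$$n\,k^{1/2+\eta}\,2^{O(s)}D^{O(1)}.\tag{4}$$

This suffices. If $h=h_*$, we obtain the first term of the lemma. Otherwise $k>M^\theta/D$, and $D^{h_*}k^{-1/2+\eta}\le 2D^2R/M^{1+\delta}$ gives the second.

Consider one subproblem, and call its tensor $T$ again. For $z\in[D]^h$, let $T_z$ be the slice obtained by fixing the first $h$ indices. It has at most $M/2$ entries.

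If $k\le A^sD^b$, read each slice together with $\lfloor M/(2sD)\rfloor$ tokens at a time. This costs $O(nksD)$, which is within (4). So assume $k>A^sD^b$. Then $s'>b$ and $sD+D^b\le k$, and the Key Lemma applies with $s'$ modes.

*Messages.* Divide the tokens into batches of size $N$, padding with zeros. Within a batch, write $x^j(y)=\sum_iy_ix_i^j$. By (3) and multilinearity, the batch contributes

$$\sum_{\text{branches}}\ \sum_{i,z}\ \Big(\prod_{j\le h}x^j(y^j)[z_j]\Big)\,T_{\lambda}\big(x^{h+1}(y^{h+1}),\dots,x^{s'}(y^{s'})\big),\tag{5}$$

where $\lambda=\lambda(i,z)$ and $y^j=y^j(i,z)$. For each branch and each value of $\lambda$ in it, we prepare a *message*.

- In a light branch, the message lists $x^j(y)$ for every mode $j$ and every $y$ in a fixed basis of $W_\lambda^j$.
- In a foldable branch, group the pairs $(i,z)$ by the tuple $(\lambda,(y^j)_{j\notin J})$. For each group with the given $\lambda$, the message lists the vectors $x^j(y^j)$ with $j\notin J$. It also lists the tensor

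$$\sum_{(i,z)\text{ in the group}}\Big(\prod_{j\le h}x^j(y^j)[z_j]\Big)\bigotimes_{j\in J,\ j>h}x^j(y^j),$$

which has at most $D^b$ entries.

In both cases, the part of (5) belonging to this branch and this $\lambda$ is a fixed polynomial in the message and the table $T_\lambda$. All messages of a batch together have length at most

$$Z=N\,k^{1/2+\eta}(sD+D^b)\le k^{A+2}\le M/2.$$

*Schedule.* The program has three phases.

1. Compute the tables. There are at most $k^{A+2}$ of them, and each entry costs $O(k)$. The total is $O(k^{A+3}M)=O(M^2)$.
2. For each batch, one block reads the batch and writes all its messages. The batch has at most $NsD\le Z$ entries, so the block costs $O(Z)$.
3. For each branch and each $\lambda$, pack the corresponding messages of different batches into blocks with at most $M/2$ message entries. Each block also reads $T_\lambda$, and writes the sum of the contributions of its messages. Finally, add up these sums.

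In the third phase, all messages for a given branch and $\lambda$ have the same length. Hence every block but the last can be filled with at least $M/4$ message entries, and these pay for its table. The last blocks cost $O(k^{A+2}M)$ in total.

The overall cost is $O(\lceil n/N\rceil Z+M^2)$. Since $n\ge M^2\ge N$, this is within (4). ∎

### 3.4 Proof of Theorem 1.1

If $d<g$, then $r\le4^g$ and direct evaluation is within the bound. So let $d\ge g$, and put

$$s=g+1,\qquad D=\lceil(d+1)/g\rceil.$$

Then $2\le D\le2d$ and $D^g\le((d+g)/g)^g\le r$, so $D^s\le2dr$.

Divide the $d+1$ extended coordinates into $g$ consecutive groups of size $D$, padding with zeros. Do the same with the columns of $[\mathbf V\mid\mathbf 1]$. Write each degree-$g$ monomial with its variables in sorted order. Its *pattern* is the resulting sequence of groups. There are $\binom{2g-1}{g}\le4^g$ patterns.

Fix a pattern and a group of value columns. We use the form (2) twice.

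- Let $x_i^1,\dots,x_i^g$ be the groups of key $i$ named by the pattern, and let $x_i^s$ be the chosen group of its values. The gradient of $\Phi$ with respect to $T$ is $\sum_ix_i^1\otimes\dots\otimes x_i^s$. It contains every entry of $\mathbf H$ with this pattern and these columns.
- Place the corresponding entries of $\mathbf C\mathbf H$ at their sorted positions in $T$, with zeros elsewhere. Let $x_i^1,\dots,x_i^g$ be the groups of query $i$. The gradient with respect to $x_i^s$, which does not depend on $x_i^s$, is the contribution of this pattern to the chosen columns of row $i$ of $\mathbf U_1\mathbf C\mathbf H$.

Thus at most $2g4^g$ gradient computations suffice. Each needs $O(nsD+D^s)$ further I/Os for copying, scaling and adding, which is within the bound because $n\ge M^2$.

Apply Lemma 3.2 with width $\min\{\lfloor(M-4)/3\rfloor,D^s\}$, followed by Lemma 2.1. This width is either at least $M/6$ or equal to $D^s$. In the second case, the bracket in Lemma 3.2 is at most $2$. In both cases we get the stated bound after enlarging $C$.

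Finally, if $M\ge r^{1-\delta}$, then $r/M\le M^{2\delta}$, and hence $r/M^{1+\delta}\le(r/M)^{1/2}$. ∎

### 3.5 Proof of Theorem 1.2

If $M\ge r^{1/3}$, then $M\ge(r/M)^{1/2}$. Theorem 1.1 with $\eta=1/4$ gives the claim for any $c\le\min\{1/4,\delta/2\}$.

For $M<r^{1/3}$ we use a theorem of Lotti and Romani [18]: for every $\eta>0$ there is an integer $a$ such that an $m\times m$ matrix can be multiplied by an $m\times m^a$ matrix in $O(m^{a+1+\eta})$ arithmetic operations.

Keep the reduction of Section 3.4, and take $\eta=0.1$ and $m=D^{\lceil s/2\rceil}\le D\sqrt r$. View $T$ as a matrix, so that $\Phi=\sum_iu_i^\top Tv_i$, where $u_i$ and $v_i$ are the Kronecker products of the two halves of token $i$. Processing $m^a$ tokens at a time costs $O(sm^{1.1})$ operations per token, and each operation is a block of width two. Since $m^{1.1}\le D^2r^{0.55}\le D^2(r/M)^{5/6}$, Lemma 2.1 gives the claim with $c=\min\{1/6,\delta/2\}$. ∎

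## 4 Discussion and Conclusion

The lower bounds of [4] do not extend from the standard graph to the function it computes. In the Alman–Song regime, they can be beaten by a power of $r$ whenever the cache is polynomially smaller than the summary.

The method is not specific to attention. Lemmas 2.1 and 3.2 give the same savings for high-order moment tensors. They also apply to the matricized tensor times Khatri–Rao product, whose standard algorithms obey lower bounds similar to (1) [19].

The results are asymptotic. The constants $c$ and $\delta$ are very small, $C$ is very large, and we assume exact arithmetic. We do not prove that the exponent $1/2$ is optimal. A cost of roughly $\sqrt{r/M}$ per token is now available at both ends of the range of $M$, and it remains open whether it can be achieved throughout.

## Appendix A. Proof of Key Lemma 3.1

### A.1 Operations on splittings

We use three facts that follow from the definitions.

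**(S1)** Every load is at most $k$, since a branch has $Nk$ pairs $(i,z)$. Enlarging $J$ does not increase $\mathrm{count}(J)$.

**(S2)** Applying one linear map to all vectors $\lambda$ of a branch can only merge classes, so it increases no load or count. In particular, a $k'$-splitting gives a $k$-splitting for any $k\le k'$: discard the other values of $z$ and the corresponding coordinates of $\lambda$.

**(S3)** Take a $k_1$-splitting. For each of its branches choose a $k_2$-splitting, all with the same batch size. Tensoring the vectors $\lambda$, and the vectors $y^j$ in each mode, gives a $k_1k_2$-splitting. Batch sizes multiply, and loads and counts are submultiplicative.

Call mode $j$ *unmixed* if $y^j(i,z)=e_i$ always. For such a mode, $N\cdot\mathrm{load}(j)$ is the number of distinct pairs $(\lambda(i,z),i)$.

### A.2 A single digit

Let $p,L\ge2$. Let $\Omega$ be the set of tuples $\sigma=(\sigma_2,\dots,\sigma_L)$ with $\sigma_\ell\in\{0,\dots,p-1\}^p$. For $z\in[p]$, define the integer vectors

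$$\lambda_\ell(\sigma,z)=\sigma_\ell\quad(\ell\ge2),\qquad\lambda_1(\sigma,z)=e_z-\sum_{\ell\ge2}\sigma_\ell.$$

They sum to $e_z$.

Let $X_{1,z}$ be the identity on $\Omega$. For $2\le w\le L$, let $X_{w,z}$ subtract $1$ modulo $p$ from $\sigma_w[z]$. We identify these permutations with their matrices. All of them satisfy $X_{w,z}^p=I$.

**Lemma A.1.** *As $(\sigma,z)$ varies, the pair $(\lambda_\ell(\sigma,z),X_{w,z}\sigma)$ takes at most $2|\Omega|$ values if $\ell\ne w$, and at most $p|\Omega|$ values if $\ell=w$.*

*Proof.* The second bound counts all pairs $(\sigma,z)$. For the first, let $\sigma'=X_{w,z}\sigma$. If $\ell\ge2$, then $\lambda_\ell=\sigma'_\ell$. If $\ell=1$, then $\lambda_1=-\sum_{\ell'\ge2}\sigma'_{\ell'}$ unless $\sigma_w[z]=0$. This exception occurs for exactly $|\Omega|$ pairs $(\sigma,z)$. ∎

### A.3 Moving the modes independently

For words $\ell,w\in[L]^m$, let $\mathrm{agr}(\ell,w)$ be the fraction of positions in which they agree.

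**Lemma A.2.** *For every $\gamma\in(0,1)$ and $L\ge2$ there are $p,A$ with the following property. Let $k=p^m\ge A^s$ and $w_1,\dots,w_s\in[L]^m$. There is a $k$-splitting with at most $k^\gamma$ branches, whose batch size $N\le k^A$ does not depend on the words. Each branch has a word $\ell\in[L]^m$ such that*

$$\mathrm{load}(j)\le k^{\mathrm{agr}(\ell,w_j)+\gamma}\quad\text{for all }j.$$

*Every mode with $w_j=(1,\dots,1)$ is unmixed.*

*Proof.* Put $\rho=\gamma/5$, choose $p$ with $p^\rho\ge\max\{8,L\}$, and let $\Omega$ be as above. Choose an integer $\Gamma$ with

$$2p\,e^{-\rho^2\Gamma/(2p^2)}\le(p^2|\Omega|)^{-1}.$$

Identify $[k]$ with $[p]^m$. Index the batch by $\Omega^{[\Gamma]\times[m]}$, so that an index $i$ has one *register* $i_{a,u}\in\Omega$ for each $(a,u)\in[\Gamma]\times[m]$. Then $N=k^{p(L-1)\Gamma}$.

*Decomposing the identity.* Fix $j$ and $z$. Apply Lemma B.2 with the permutation $X_{w_j(u),z_u}$ on register $(a,u)$. By the choice of $\Gamma$, this gives

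$$I=E^j_z+\sum_{|S|\le\rho\Gamma m}F^j_{S,z},\qquad\mathrm{rank}\,E_z^j\le N(p^2|\Omega|)^{-m}.\tag{6}$$

If $w_j=(1,\dots,1)$, we simply take $F^j_{\emptyset,z}=I$ and all other terms zero.

Let $\beta=\lceil\Gamma/\rho^2\rceil$. For $A$ large enough, $k\ge A^s$ implies $\beta s\le e^{\rho^2m}$ and $2^{\beta s}\le k^\rho$. Lemma B.1 then gives words $\xi_1,\dots,\xi_{\beta s}\in[\Gamma]^m$ such that each set $S$ in (6) is hit by fewer than $\beta$ of them.

For a nonempty set $G\subseteq[\beta s]$, let $P^j_{G,z}$ be the sum of $E_z^j$ and of those $F^j_{S,z}$ for which no $\xi_t$ with $t\in G$ hits $S$. We claim that

$$\sum_{G\ne\emptyset}(-1)^{|G|+1}\,P^1_{G,z}\otimes\dots\otimes P^s_{G,z}=I^{\otimes s}.\tag{7}$$

To see this, pick one term of (6) in each mode. Let $G_0$ be the set of $t$ for which $\xi_t$ hits none of the chosen sets. Each mode excludes fewer than $\beta$ indices, so $G_0$ is nonempty. The product of the chosen terms therefore has coefficient $\sum_{\emptyset\ne G\subseteq G_0}(-1)^{|G|+1}=1$ on the left of (7).

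*The branches.* There is one branch for each nonempty $G$ and each $\ell\in[L]^m$. With $\xi=\xi_{\min G}$, set

$$y^j(i,z)=P^j_{G,z}e_i,\qquad\lambda(i,z)=(-1)^{|G|+1}\bigotimes_{u=1}^m\lambda_{\ell(u)}(i_{\xi(u),u},z_u).$$

Summing $\lambda(i,z)$ over $\ell$ gives $(-1)^{|G|+1}e_z$. Hence (3) follows by applying (7) to $\Delta_N$. The number of branches is at most $2^{\beta s}L^m\le k^{2\rho}$.

*The loads.* Fix a branch and a mode $j$. The space $W^j_\lambda$ lies in the sum of two spaces. The first is the sum of the images of the $k$ matrices $E_z^j$. The second is spanned by the unit vectors $e_{i'}$ that occur in some $F^j_{S,z}e_i$, where $\lambda(i,z)=\lambda$ and $\xi$ does not hit $S$.

The vector $\lambda$ takes at most $(p|\Omega|)^m$ values. By (6), the first spaces therefore have total dimension at most $N$.

For the second spaces we count the possible pairs $(\lambda,i')$. Let $U=\{u:(\xi(u),u)\in S\}$. Since $\xi$ does not hit $S$, we have $|U|\le2\rho m$. Fix one of the at most $2^m$ choices of $U$.

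Each register of $i'$ not selected by $\xi$ has $|\Omega|$ possible values. For a selected register $(\xi(u),u)$, count its value jointly with the $u$-th factor of $\lambda$.

- If $u\in U$, the two are determined by $i_{\xi(u),u}$, by $z_u$, and by a power of the permutation. This gives at most $p^2|\Omega|$ possibilities.
- If $u\notin U$, the register equals $X_{w_j(u),z_u}i_{\xi(u),u}$. Lemma A.1 gives at most $p|\Omega|$ possibilities if $\ell(u)=w_j(u)$, and at most $2|\Omega|$ otherwise.

Multiplying these bounds, we obtain

$$\mathrm{load}(j)\le1+4^m\,k^{\mathrm{agr}(\ell,w_j)+4\rho}\le k^{\mathrm{agr}(\ell,w_j)+5\rho}.\qquad∎$$

### A.4 Protecting a set of modes

From here on, the constants hidden in $O(\gamma)$ are absolute. We call $k$ *large* if $k\ge A^s$ for a sufficiently large $A=A(\gamma)$. For large $k$, constant factors depending on $\gamma$ are at most $k^\gamma$. By (S2), we may therefore round $k$ up to a power of a constant.

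**Lemma A.3.** *For every $\gamma\in(0,1)$ there are $b_0,A_0$ with the following property. For large $k$ and any $J\subsetneq[s]$, there is a $k$-splitting with $k^{O(\gamma)}$ branches, whose batch size is at most $k^{A_0}$ and does not depend on $J$. Each branch has a number $\nu\in[0,1]$ and a set $J'$ of at most $b_0$ exceptional modes such that:*

- *(a) $\mathrm{load}(j)\le k^{\nu+O(\gamma)}$ for $j\in J$;*
- *(b) $\mathrm{load}(j)\le k^{O(\gamma)}$ for $j\notin J\cup J'$;*
- *(c) $\mathrm{count}(J)\le k^{1-\nu+O(\gamma)}$.*

*Proof.* We compose two instances of Lemma A.2.

*First splitting.* Take $L=2$. Give the modes in $J$ the word $(2,\dots,2)$, and the others the word $(1,\dots,1)$. The batch size $N_1$ satisfies $N_1\le k^{A_1}$ for some $A_1=A_1(\gamma)$.

In a branch with word $\ell$, let $\nu$ be the fraction of letters equal to $2$. The modes in $J$ have load at most $k^{\nu+O(\gamma)}$. The other modes are unmixed, and their load bound gives

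$$\big|\{(\lambda(i,z),i)\}\big|\le N_1k^{1-\nu+O(\gamma)}.\tag{8}$$

*Second splitting.* Put $\gamma'=\gamma/(A_1+2)$ and $L'=\lceil1/\gamma'\rceil$. Let $p'$ be given by Lemma A.2 for these parameters. Let $k'=p'^{\,m'}$ be the least power of $p'$ that is at least $N_1k$. For large $k$ we have $k'\le k^{A_1+2}$, and so $k'^{\,\gamma'}\le k^\gamma$.

Take $s$ words in $[L']^{m'}$ from Lemma B.1, with $\Gamma=L'$ and $\rho=\gamma'$. The graph $\{(\ell'(u),u)\}$ of any word $\ell'$ has size $m'\le\gamma'L'm'$. Hence fewer than $b_0=\lceil L'/\gamma'^2\rceil$ of the $s$ words have agreement above $2\gamma'$ with $\ell'$.

Replace the words of the modes in $J$ by $(1,\dots,1)$, and apply Lemma A.2. We get a $k'$-splitting with at most $k^\gamma$ branches and some batch size $N_2$, in which the modes in $J$ are unmixed. In each branch, all modes outside $J$ have load at most $k^{3\gamma}$, apart from a set $J'$ of at most $b_0$ modes. Denote the vectors of this splitting by $\lambda'(i',z')$ and $y'^j(i',z')$.

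*Composition.* Fix a branch of the first splitting. Number its distinct vectors $\lambda$ by elements $z'\in[k']$. Let $\varphi:\mathbb Q^{k'}\to\mathbb Q^k$ send $e_{z'}$ to the vector numbered $z'$, and the unused unit vectors to zero. For each branch of the second splitting, define a branch on $[N_1]\times[N_2]$ by

$$\big((i,i'),z\big)\ \longmapsto\ \varphi(\lambda'(i',z')),\quad\big(y^j(i,z)\otimes y'^j(i',z')\big)_{j\in[s]},$$

where $z'$ is the number of $\lambda(i,z)$.

Sum first over $i'$ and the second branches. By (3) for the second splitting, the primed factors add up to $\varphi(e_{z'})\otimes\Delta_{N_2}=\lambda(i,z)\otimes\Delta_{N_2}$. Summing over $i$ and the first branches then gives $e_z\otimes\Delta_{N_1N_2}$. So the new branches form a splitting.

For (a), let $j\in J$. The pair $(i',z')$ determines the new table, and its vectors in mode $j$ lie in $W^j_{\varphi(e_{z'})}\otimes e_{i'}$. Summing dimensions over all such pairs shows that the load is at most the load in the first splitting.

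For (b), the vectors belonging to a given $\lambda'$ lie in $\mathbb Q^{N_1}\otimes W'^j_{\lambda'}$. So the load is at most the load in the second splitting.

For (c), the new table and all vectors outside $J$ are determined by $(i,z',i')$. By (8), there are at most $N_1N_2k^{1-\nu+O(\gamma)}$ such triples. ∎

### A.5 Completing the proof

Let $t=\lceil1/\gamma\rceil$ and $b=tb_0$. By (S2) we may assume $k=\kappa^t$ for an integer $\kappa$, since rounding up changes $k$ by a factor of at most $2^t$. If the constant $A$ in the Key Lemma is big enough, then $\kappa$ is large.

Start with $J_0=\emptyset$. In round $u=1,\dots,t$, extend each current branch as in (S3), using the $\kappa$-splitting of Lemma A.3 for the set $J_{u-1}$. The extending branch supplies a number $\nu_u$ and an exceptional set $J'_u$. Put $J_u=J_{u-1}\cup J'_u$. Since $|J_u|\le b<s$, the lemma applies in every round.

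The result has batch size at most $k^{A_0}$ and $k^{O(\gamma)}$ branches. Fix one of them, and let $\nu$ be the average of $\nu_1,\dots,\nu_t$.

Consider any mode. Each round before it becomes exceptional contributes a factor $\kappa^{O(\gamma)}$ to its load. The first round in which it is exceptional, if there is one, contributes at most $\kappa\le k^\gamma$, by (S1). Each later round $u$ contributes at most $\kappa^{\nu_u+O(\gamma)}$. Therefore

$$\mathrm{load}(j)\le k^{\nu+O(\gamma)}\quad\text{for every }j.$$

Since $J_t$ contains every $J_{u-1}$, property (c) together with (S1) and (S3) gives

$$\mathrm{count}(J_t)\le k^{1-\nu+O(\gamma)}.$$

Choose $\gamma$ as a sufficiently small multiple of $\eta$. The branch is then light if $\nu\le1/2$, and foldable otherwise. ∎

## Appendix B. Technical lemmas

### B.1 Words that avoid small sets

Fix $\rho\in(0,1)$. A word $\xi\in[\Gamma]^m$ *hits* a set $S\subseteq[\Gamma]\times[m]$ if $(\xi(u),u)\in S$ for more than $2\rho m$ positions $u$.

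**Lemma B.1.** *Let $\beta=\lceil\Gamma/\rho^2\rceil$ and $v\le e^{\rho^2m}$. There is a list of $v$ words such that every set $S$ with $|S|\le\rho\Gamma m$ is hit by fewer than $\beta$ of them.*

*Proof.* Choose the words independently and uniformly. For a fixed $S$, the number of positions at which a word meets $S$ is a sum of $m$ independent indicators, with mean at most $\rho m$. By Hoeffding's inequality, the word hits $S$ with probability at most $e^{-2\rho^2m}$. The probability that some $S$ is hit by $\beta$ words is therefore at most

$$2^{\Gamma m}\,v^\beta e^{-2\rho^2m\beta}\le(2/e)^{\Gamma m}<1.\qquad∎$$

### B.2 Replacing the identity by shifts

**Lemma B.2.** *Let $X_1,\dots,X_v$ be permutation matrices with $X_u^p=I$. Let $N$ be the dimension of their Kronecker product, and let $\rho\in(0,1)$. There are rational $N\times N$ matrices with*

$$I=E+\sum_{S\subseteq[v],\ |S|\le\rho v}F_S,\qquad\mathrm{rank}\,E\le2p\,e^{-\rho^2v/(2p^2)}N,$$

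*where $F_S$ is a linear combination of matrices $\bigotimes_uX_u^{a_u}$ with $a_u=1$ for all $u\notin S$.*

*Proof.* Let $\zeta$ be a primitive $p$-th root of unity. Let $\Lambda_u$ act on the $u$-th tensor factor, as multiplication by $a$ on the $\zeta^a$-eigenspace of $X_u$, for $0\le a<p$. It is a polynomial in $X_u$ over $\mathbb Q(\zeta)$. Put $\Lambda=\sum_u\Lambda_u$ and $X=\bigotimes_uX_u$. On the eigenspace of $\Lambda$ with eigenvalue $x$, the matrix $X$ acts as $\zeta^x$.

Pick a uniformly random vector from a product eigenbasis. Its $\Lambda$-eigenvalue is a sum of $v$ independent variables in $[0,p-1]$. By Hoeffding's inequality, it is within $\rho v/2$ of its mean, except with probability at most $2e^{-\rho^2v/(2p^2)}$.

This interval contains at most $\rho v+1$ integers. Let $f$ be a polynomial over $\mathbb Q(\zeta)$ of degree at most $\rho v$ with $f(x)=\zeta^{-x}$ at all of them. Then $E=I-Xf(\Lambda)$ has rank at most $2e^{-\rho^2v/(2p^2)}N$. Each monomial in the expansion of $f(\Lambda)$ involves at most $\rho v$ of the $\Lambda_u$. Grouping the monomials by the set $S$ of indices they involve writes $Xf(\Lambda)$ as $\sum_SF_S$, in the required form.

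Finally, average this decomposition over the Galois group of $\mathbb Q(\zeta)$. All matrices become rational, the $F_S$ keep their form, and the rank of $E$ grows by a factor of less than $p$. ∎
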